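# Relay Power Pricing Under Strategic Channel Feedback: Equilibria and Their Worst-Case Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relay pricing scheme of Cao, Zhao and Jing, an amplify-and-forward relay computes a revenue-maximizing power price from channel gains that its own customers feed back. This paper asks what the scheme delivers when $N\ge2$ users choose their feedback selfishly. We call a pure Nash equilibrium of the feedback game regular if no served user overstates its channel and the relay's optimal price is unique. We prove that a regular equilibrium always exists. In every such equilibrium, the relay sells all of its power, every user is at least as well off as under honest feedback, and the total SNR gain is at least $13\sqrt{13}-46\approx0.872$ times the optimum. This constant cannot be improved, even for two users and even if the best pure equilibrium is selected. With honest feedback, the exact worst-case ratio is only $1/(2N)$. Examples show that the guarantee can fail if either regularity condition is dropped.

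## I. Introduction

A relay that spends its own power on other nodes' traffic needs an incentive, and payment is a standard one. Stackelberg pricing of relay service is studied in [2], [3], and auctions of relay power in [4]. For a multi-user network with one amplify-and-forward (AF) relay, Cao, Zhao and Jing [1] let the relay set a unit price and let the users divide the power by the Kalai–Smorodinsky bargaining solution (KSBS). They find the revenue-maximizing price analytically. At this price the relay may leave power unsold, but they show that it sells everything when no user's channel quality reaches four times the market-clearing price.

The scheme depends on feedback. The relay can measure its incoming channels, but it learns its outgoing channels from the destinations. The customers therefore supply the numbers from which their price is computed. In [1], these numbers are assumed correct.

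Selfish channel reports have been studied for cellular scheduling [5] and energy-efficient power allocation [6]. No price is set in these models, and the equilibrium reports in [6] do not depend on the true channels. Misreporting to a revenue maximizer is studied for a single-item auction in [7] and for a single buyer of divisible goods in [8]. In a blockchain model, [9] gives an equilibrium in which buyers cap their bids at the market-clearing price. Auctions in which the seller chooses the supply after seeing the bids are treated in [10], [11]. In particular, Back and Zender [11] find that the whole supply is sold when bidders have a common value and submit unrestricted demand schedules. Relay users have different concave valuations and control one number each, and we will see that this conclusion can then fail.

Exact efficiency bounds are known for scalar-bid mechanisms that commit to selling the whole resource. The Kelly mechanism guarantees $3/4$ of the optimal welfare [12]. The recent mechanisms of [13] impose demand curves of constant elasticity $1/\alpha$, with $0<\alpha\le1$, and guarantee $(1+2\sqrt\alpha)/(1+\sqrt\alpha)^2$. These results do not cover the relay of [1]. It makes no such commitment, its revenue may have several peaks, and its demand curves are fixed by the AF protocol rather than by a designer.

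In this paper, we keep the scheme of [1] unchanged and let the users choose their reports. We study pure Nash equilibria and measure welfare by the total SNR gain. Our results concern regular equilibria, in which no served user overstates its channel and the relay's optimal price is unique.

- A regular equilibrium exists in every network with at least two users. An equilibrium is regular exactly when its reports satisfy the factor-four condition of [1], so the relay sells all of its power.
- Every regular equilibrium attains at least $13\sqrt{13}-46$ of the optimal welfare, and this constant is exact. The exact constant for honest feedback is $1/(2N)$.
- In a regular equilibrium, no user is worse off than under honest feedback, and the relay earns less.

We borrow the residual-market description of best responses from the supply function literature [14]. As in [12], our worst case sets a nearly linear user against price-taking demand. The new steps are a deviation argument that survives jumps of the relay's price, and an inequality linking a user's reported elasticity to the curvature of its true SNR gain.

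Section II reviews the game-theoretic tools. Section III describes the network and the feedback game. Section IV characterizes the regular equilibria and finds their efficiency. Section V discusses who gains and why regularity is needed. Section VI gives numerical results, and Section VII concludes.

## II. Review of Game Theory

A strategy is a best response if it maximizes a player's utility given the strategies of the others. A pure Nash equilibrium is a profile in which every strategy is a best response. Throughout, "equilibrium" means pure Nash equilibrium. The efficiency of an outcome is its welfare divided by the largest feasible welfare.

We use two standard results.

*Kakutani's theorem.* A correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself has a fixed point if it has a closed graph and nonempty convex values.

*Berge's theorem.* Suppose a continuous objective is maximized over a compact interval whose endpoints depend continuously on a parameter. If the maximizer is unique at some parameter value, then every selection of maximizers is continuous at that value.

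## III. Game Model for Strategic Channel Feedback

### A. Network Model

There are $N\ge2$ users on orthogonal channels and one AF relay with power budget $P>0$. User $i$ transmits with power $Q_i$. Its channel to the relay is $f_i\ne0$, and the channel from the relay to its destination is $g_i\ne0$. Noises have unit variance. Put
$$a_i=Q_i|f_i|^2,\qquad b_i=\frac{a_i|g_i|^2}{a_i+1}.$$
As in [1], relay power $p$ raises the SNR of User $i$ above its direct-link SNR by
$$v_i(p)=\frac{a_ib_ip}{a_i+b_ip}.$$
If the user receives power $P_i$ at unit price $\lambda$, its utility is $v_i(P_i)-\lambda P_i$, where we omit the constant direct-link term.

Payments cancel between the users and the relay, so welfare is the total SNR gain $V=\sum_i v_i(P_i)$. Its maximum subject to $\sum_iP_i\le P$ is denoted by $V^*$.

Write $z^+=\max\{z,0\}$ and $\varphi(x)=x(1-x)^+$ for $x\ge0$. Direct calculation gives
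$$v_i'(p)=b_i\xi^2,\qquad p\,v_i'(p)=a_i\varphi(\xi)\le \frac{a_i}4,\qquad\text{where }\ \xi=1-\frac{v_i(p)}{a_i}. \tag{1}$$
Define
$$D_i(\lambda;r)=\frac{a_i}{\lambda}\,\varphi\Big(\sqrt{\lambda/r}\Big)=a_i\Big(\frac1{\sqrt{\lambda r}}-\frac1r\Big)^+ .$$
The function $v_i(p)-\lambda p$ is maximized over $p\ge0$ at $D_i(\lambda;b_i)$. The SNR gain there is $a_i(1-\sqrt{\lambda/b_i})^+$, and the maximum value is
$$U_i(\lambda)=a_i\Big[\big(1-\sqrt{\lambda/b_i}\big)^+\Big]^2. \tag{2}$$
We also use the elementary fact
$$0\le x\le x'\ \text{ and }\ x+x'\ge1\quad\Longrightarrow\quad\varphi(x')\le\varphi(x). \tag{3}$$

### B. Game Theoretical Model for the Feedback

Each user and its destination form one player. The relay knows $a_i$ but relies on feedback for $|g_i|^2$. Equivalently, User $i$ reports a number $r_i>0$ in place of $b_i$. It *overstates* if $r_i>b_i$. The relay's amplification factor depends only on $a_i$ and $P_i$, so a false report does not alter the function $v_i$.

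The relay applies the scheme of [1] to $\mathbf r=(r_1,\dots,r_N)$. Let the *clearing price* $\lambda_c(\mathbf r)$ be the unique solution of $\sum_iD_i(\lambda;r_i)=P$. It is continuous in $\mathbf r$ and is called $b_{lb}$ in [1]. By [1, Lemmas 1, 4 and 5], the optimal price is at least $\lambda_c$, and at any such price the KSBS gives each user its reported demand. Thus the outcome is
$$\lambda\in\arg\max_{\lambda'\ge\lambda_c(\mathbf r)}\ \sum_i a_i\varphi\Big(\sqrt{\lambda'/r_i}\Big),\qquad P_i=D_i(\lambda;r_i). \tag{4}$$
Ties are broken by an arbitrary fixed rule. In the *feedback game*, the users report simultaneously and evaluate (4) with their true utilities.

For a given profile, we write
$$x_i=\sqrt{\lambda/r_i},\qquad m_i=\lambda P_i=a_i\varphi(x_i),\qquad \mu_i=v_i'(P_i)/\lambda .$$
User $i$ is *served* if $P_i>0$, that is, if $x_i<1$. The relay *sells out* if $\lambda=\lambda_c$.

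**Definition.** A profile is *regular* if no served user overstates and the maximizer in (4) is unique. It is *elastic* if $x_i>1/2$ for all $i$.

The second name reflects that a served user's reported demand has price elasticity $1/(2(1-x_i))$. Regularity describes a profile and does not restrict deviations, which may overstate or create ties.

If $x_i<1/2$, the report $\lambda/(1-x_i)^2$ demands the same power at price $\lambda$ as $r_i$ does. By (3), it demands no more at any higher price. We call it the *mirror report*.

## IV. Equilibria and Their Efficiency

We proceed by backward induction. We first describe the best responses of the relay and the users, then characterize the regular equilibria, and finally bound their efficiency.

### A. Best Responses

**Lemma 1.**

(a) If the relay does not sell out, then no $x_j$ equals $1$, and $\sum_{j\text{ served}}a_jx_j(1-2x_j)=0$.

(b) A profile is elastic if and only if $\max_ir_i<4\lambda_c(\mathbf r)$. In that case $\lambda_c$ is the unique optimal price. Elastic profiles form an open set.

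*Proof.* The derivative of $a_j\varphi(x_j)$ with respect to $\ln\sqrt\lambda$ is $a_jx_j(1-2x_j)$ for $x_j<1$ and $0$ for $x_j>1$. It jumps upward at $x_j=1$. An interior maximum cannot occur at such a jump, which proves (a).

If all $x_j>1/2$, the sum in (a) is negative. Hence $\lambda=\lambda_c$ and $\max_ir_i<4\lambda_c$. Conversely, under this inequality every positive term of the revenue is strictly decreasing on $[\lambda_c,\infty)$ until it vanishes, so $\lambda_c$ is the unique maximizer. This direction is [1, Lemma 6]. Openness follows from the continuity of $\lambda_c$. ∎

Fix the reports of all users other than $i$, and let $D_{-i}(\lambda)=\sum_{j\ne i}D_j(\lambda;r_j)$. For $0\le p\le P$, define
$$\Lambda_i(p)=\min\{\lambda':D_{-i}(\lambda')\le P-p\},\qquad G_i(p)=v_i(p)-p\Lambda_i(p).$$
Thus $\Lambda_i(p)$ is the lowest price at which power $p$ is left for User $i$. The function $D_{-i}$ is convex, and it is strictly decreasing where positive. Hence $\Lambda_i$ is continuous, increasing and convex, and $G_i$ is strictly concave. Also put
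$$W_i^+=\sum_{j\ne i:\ x_j<1}a_jx_j,\qquad W_i^-=\sum_{j\ne i:\ x_j\le1}a_jx_j .$$

**Lemma 2.** Suppose that the relay sells out, and consider the conditions
$$(\mu_i-1)W_i^+\le2m_i, \tag{5}$$
$$(\mu_i-1)W_i^-\ge2m_i\quad\text{if }P_i>0. \tag{6}$$

(a) If they hold, then $r_i$ is a best response, $\lambda=\Lambda_i(P_i)$, and the utility of User $i$ is $\max G_i$.

(b) They hold if $r_i$ is a best response, $x_i>1/2$, and the relay sells out for all reports of User $i$ near $\max\{r_i,\lambda\}$.

In particular, at an elastic profile, $r_i$ is a best response if and only if (5) and (6) hold.

*Proof.* We have $\lambda=\Lambda_i(P_i)$ unless $P_i=P$ and $W_i^-=0$, and (6) excludes that case. The right and left derivatives of $D_{-i}$ at $\lambda$ are $-W_i^\pm/(2\lambda^2)$. So when $\lambda=\Lambda_i(P_i)$, the one-sided derivatives of $G_i$ at $P_i$ are
$$\lambda\big(\mu_i-1-2m_i/W_i^\pm\big).$$
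The right derivative applies when $P_i<P$ and the left when $P_i>0$. If $P_i=P$, then (5) holds trivially. Therefore (5) and (6) together say that $\lambda=\Lambda_i(P_i)$ and that $P_i$ maximizes $G_i$.

Any report gives the user some power $p$ at a price $\lambda'$ with $p+D_{-i}(\lambda')\le P$. Then $\lambda'\ge\Lambda_i(p)$, so its utility is at most $G_i(p)$. This proves (a).

For (b), take $(p,\lambda')$ near $(P_i,\lambda)$ with $p\ge0$ and $p+D_{-i}(\lambda')=P$. The equation $a_ix(1-x)=\lambda'p$ has a root $x\le1$ near $\min\{x_i,1\}$. The report $\lambda'/x^2$ is near $\max\{r_i,\lambda\}$ and has clearing price $\lambda'$, so it yields $(p,\lambda')$. If $\lambda>\Lambda_i(P_i)$, the user could therefore keep its power at a lower price. Hence $\lambda=\Lambda_i(P_i)$, and $P_i$ is a local maximizer of the concave function $G_i$.

Finally, replacing $r_i$ by $\max\{r_i,\lambda\}$ keeps an elastic profile elastic. The last statement then follows from Lemma 1(b). ∎

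The next lemma is the main step. A lower report can make the relay jump to a distant price, where the user pays for much more power than it wants. The proof finds a deviation that is profitable wherever the price lands.

**Lemma 3.** Suppose that the maximizer in (4) is unique. If $x_i\le1/2$ and $r_i\le b_i$, then $r_i$ is not a best response.

*Proof.* Rescale the units of power and utility so that $\lambda=1$ and $a_i=1$. Write $x=x_i$, $v=v_i$, $\mu=\mu_i$, $\delta=1-2x$ and $m=P_i=\varphi(x)$. Since $1/\sqrt{b_i}\le x\le1/2$, we have $m\ge D_i(1;b_i)$, and hence $\mu\le1$.

Represent a price by its square root $t$, and a report $r$ of User $i$ by $y=1/\sqrt r$. The current report is $y=x$. The revenue is
$$R(t,y)=F(t)+\varphi(ty),\qquad F(t)=\sum_{j\ne i}a_j\varphi(tx_j).$$
Let $S=\sum a_jx_j$ and $K=\sum a_jx_j^2$, with both sums over the served users $j\ne i$. The terms of $F$ that belong to unserved users are nonincreasing for $t>1/2$. Hence, for some $\eta>0$, the one-sided derivatives of $F$ satisfy
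$$F'(t)\le S-2Kt\qquad\text{for }1/2<t<1+\eta. \tag{7}$$

*Case 1: the relay sells out.* Optimality of $t=1$ gives $S-2K+x\delta\le0$. Consider the report $y=1-x+\varepsilon$. At $\varepsilon=0$, by (3), $t=1$ still clears the market and is still the unique optimum. For small $\varepsilon>0$, the clearing value $t_\varepsilon$ is below $1$. As $\varepsilon\to0$, both $t_\varepsilon$ and the relay's choice tend to $1$, the latter by Berge's theorem.

Near $t=1$, the slope of $R(\cdot,y)$ is at most
$$\Sigma_\varepsilon(t)=S-2Kt+y(1-2ty),$$
which decreases in $t$. We claim that $\Sigma_\varepsilon(t_\varepsilon)<0$ for small $\varepsilon$.

- If $\delta>0$, this follows from $\Sigma_0(1)\le-\delta$ and continuity.
- If $\delta=0$, total demand at $t=1$ falls short of $P$ by $\varepsilon^2$. The demand $y/t-y^2$ of User $i$ grows at rate at least $1/2$ as $t$ decreases from $1$, so $1-t_\varepsilon\le2\varepsilon^2$. Hence $\Sigma_\varepsilon(t_\varepsilon)\le-\varepsilon+O(\varepsilon^2)$.

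The relay therefore chooses $t_\varepsilon$. The user receives $p=P-D_{-i}(t_\varepsilon^2)$, where $0\le m-p=O(1-t_\varepsilon)$. Its utility changes by
$$(1-\mu)(m-p)+O\big((m-p)^2\big)+p(1-t_\varepsilon^2),$$
which is positive for small $\varepsilon$.

*Case 2: the relay does not sell out.* Suppose that $y=x$ is a best response. By Lemma 1(a), $F(t)=St-Kt^2$ near $t=1$, and $2K=S+x\delta$. By Berge's theorem, for $y$ near $x$ the relay chooses the stationary point
$$t(y)=\frac{S+y}{2(K+y^2)},\qquad\text{with}\qquad t'(x)=-\frac{1-2\delta}{S+x}.$$
The user's utility is $v(y/t-y^2)-\varphi(ty)$ with $t=t(y)$. Its derivative must vanish at $y=x$, which gives
$$(1-\mu)\,\delta\,(S+x)=x(\mu+\delta)(1-2\delta). \tag{8}$$
Since $0<\mu\le1$, this forces $0<\delta\le1/2$. Then $2K>S$, so another user is served and $S>K$. Put
$$t_0=\frac S{2K}=\frac{S}{S+x\delta}\in\Big(\frac12,1\Big),\qquad\gamma=\frac{x\delta}{S+2x\delta}.$$
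Subtracting $(1-\mu)\delta x(1-2\delta)$ from both sides of (8) and rearranging gives the first relation below. The second follows from $(2S+x\delta)(S+2x\delta)\ge2(S+x\delta)^2$:
$$\Big(\frac1\mu-1\Big)\delta^2=\gamma(1+\delta)(1-2\delta),\qquad1-t_0^2\ge2\gamma. \tag{9}$$

The function $(F(t)+m)/t^2$ decreases strictly from infinity and is below $P$ at $t=1$. Let $t_1<1$ be the point where it equals $P$. Put $\tau=\max\{t_0,t_1\}$, and let the user deviate to $y=(1-x)/\tau$.

The value $t=\tau$ is then feasible and earns $F(\tau)+m$. By (7), $F$ is strictly decreasing on $[t_0,1]$, so every $t\in(\tau,1]$ earns less. For $t>1$, (3) gives
$$R(t,y)\le R(t,x)\le F(1)+m<F(\tau)+m.$$
Thus the relay chooses some $\hat t\le\tau$.

If $\tau=t_1$, then $\tau$ clears the market and $\hat t=\tau$. The user still pays $m$ but receives $m/\tau^2>m$, a contradiction.

Otherwise $\tau=t_0$. With $z=\hat ty\le1-x$, the user pays $\varphi(z)$ and receives $p=y^2(1-z)/z$. The resulting utility is decreasing in $z$ on $(0,1/2]$. It therefore suffices to show a gain for $z=(1+\zeta)/2$ with $0\le\zeta\le\delta$. For such $z$,
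$$\varphi(z)-m=\frac{\delta^2-\zeta^2}{4},\qquad\frac mp=\theta t_0^2,\qquad\text{where }\ \theta=\frac{(1-\delta)(1+\zeta)}{(1+\delta)(1-\zeta)}\le1 .$$
Since $p^2v'(p)$ is increasing, integration gives $v(p)-v(m)\ge\mu m(1-m/p)$. Using $4m=1-\delta^2$, we obtain
$$\frac{4\,[v(p)-v(m)]}{\mu}\ge(1-\delta^2)(1-\theta)+(1-\delta^2)\,\theta\,(1-t_0^2).$$
Because $\delta\le1/2$, the first term satisfies
$$(1-\delta^2)(1-\theta)=\frac{2(1-\delta)(\delta-\zeta)}{1-\zeta}\ge\delta-\zeta\ge\delta^2-\zeta^2 .$$
By (9) and $1-3\delta+4\delta^2>0$, the second term is at least
$$2\gamma(1-\delta)^2>\gamma(1+\delta)(1-2\delta)\ge\Big(\frac1\mu-1\Big)(\delta^2-\zeta^2).$$
Adding the two bounds gives $v(p)-v(m)>\varphi(z)-m$. The deviation is profitable, a contradiction. ∎

### B. Existence and Structure of Regular Equilibria

**Proposition 1.** Every network has an elastic equilibrium.

*Proof.* Let $B=\max_ib_i$ and $a_{\min}=\min_ia_i$. Choose $0<\varepsilon<\min_ib_i$ so that
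$$v_i'(P)>\varepsilon\,(1+4\varepsilon P/a_{\min})\quad\text{for all }i.$$
For $(\lambda,\mathbf w)\in[\varepsilon,B]\times\prod_i[0,a_i]$, put $W_i=\sum_{j\ne i}w_j$, and let $m_i\ge0$ solve
$$\Big(\frac{v_i'(m_i/\lambda)}{\lambda}-1\Big)^+W_i=2m_i. \tag{10}$$
The left side is nonincreasing in $m_i$, and by (1) it vanishes at $m_i=a_i/4$. So the solution is unique, lies in $[0,a_i/4)$, and is continuous in $(\lambda,\mathbf w)$. It is positive exactly when $b_i>\lambda$ and $W_i>0$. Let $x_i\in(1/2,1]$ solve $a_i\varphi(x_i)=m_i$.

Map $(\lambda,\mathbf w)$ to the set of pairs $(\lambda',\mathbf w')$ in which $\lambda'$ is the point of $[\varepsilon,B]$ nearest to $\sum_im_i/P$, and
$$w_i'=a_ix_i\ \text{ if }b_i>\lambda,\qquad w_i'\in[0,a_i]\ \text{ if }b_i=\lambda,\qquad w_i'=0\ \text{ if }b_i<\lambda.$$
This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point.

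At the fixed point, $\lambda=B$ is impossible, since then all $m_i$ vanish. If $\lambda=\varepsilon$, then $W_i\ge a_{\min}/2$, and the choice of $\varepsilon$ gives $m_i>\varepsilon P$, which is also impossible. Hence $\sum_im_i=\lambda P$. Moreover, $b_i>\lambda$ implies $W_i>0$. Otherwise every other user would have $b_j\le\lambda$, and all payments would vanish.

Set $r_i=\lambda/x_i^2$ if $b_i>\lambda$, and $r_i=b_i$ otherwise. This profile has clearing price $\lambda$, is elastic, and satisfies $W_i^+\le W_i\le W_i^-$. For served users, (10) gives (5) and (6). Unserved users have $\mu_i\le1$, which gives (5). Lemma 2 completes the proof. ∎

**Theorem 1.** An equilibrium of the feedback game is regular if and only if
$$\max_ir_i<4\lambda_c(\mathbf r).$$
Such an equilibrium exists for every network with $N\ge2$. In it, the relay sells out, and every served user satisfies $\mu_i>1$ and
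$$1-x_i<\sqrt{\lambda/b_i}<x_i. \tag{11}$$

*Proof.* A user with $x_i\le1/2$ is served. By Lemma 3, a regular equilibrium has no such user, so it is elastic.

Conversely, consider an elastic equilibrium. By Lemma 1, the relay sells out and its optimal price is unique. For a served user, (6) gives $\mu_i>1$, so $P_i<D_i(\lambda;b_i)$. This says that $\varphi(x_i)<\varphi(\sqrt{\lambda/b_i})$, which is (11) because $1/2<x_i<1$. In particular $r_i<b_i$, so the equilibrium is regular. Existence is Proposition 1. ∎

In [1], the factor-four condition is a special property of the true channels. Theorem 1 shows that in a regular equilibrium the reports satisfy it whatever the true channels are.

### C. Worst-Case Efficiency

Let $\lambda_0=\lambda_c(b_1,\dots,b_N)$ and $P_i^0=D_i(\lambda_0;b_i)$. This allocation uses all the power, and each $P_i^0$ maximizes $v_i(p)-\lambda_0p$. It therefore attains $V^*$. We first settle the honest case.

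**Proposition 2.** With honest reports, $V\ge V^*/(2N)$. For every $N$, the constant is best possible.

*Proof.* If the relay sells out, then $V=V^*$. Otherwise let $R$ be its revenue. Lemma 1(a) gives $\sum a_ix_i=2R$ and $\sum a_ix_i^2=R$, with sums over the served users. By the Cauchy–Schwarz inequality, $\sum a_i\ge4R$. Hence $V=\sum a_i(1-x_i)\ge2R$.

Now let $z_i=\sqrt{\lambda_0/b_i}$. If $z_i\le1/2$, the price $b_i/4$ is feasible, so $R\ge a_i/4$. If $z_i>1/2$, the price $\lambda_0$ shows that $R\ge a_i(1-z_i)^+/2$. In both cases $v_i(P_i^0)\le4R$. Thus $V^*\le4NR\le2NV$.

For sharpness, fix $\eta>0$ and take $a_1=1+\eta$, $a_2=\dots=a_N=1$ and $b_i=L^{-i}$. At any price below $b_2$, all served users but the last have $x_j\le L^{-1/2}$, so the revenue is at most $1/4+(N+\eta)L^{-1/2}$. For large $L$ and $P$, the relay therefore charges $b_1/4$ and serves only User 1. Then $V=(1+\eta)/2$, while $V^*\to N+\eta$ as $P\to\infty$. Let $\eta\to0$. ∎

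For strategic feedback, define
$$\rho=13\sqrt{13}-46=0.87216\ldots,\qquad\psi(q)=q+\frac{8q(1-q)^2}{(1+q)^2}.$$
We have
$$\psi'(q)=\frac{(3q-1)(3q^2+10q-9)}{(1+q)^3}.$$
So the minimum of $\psi$ on $[1/3,1]$ is at $q_*=(2\sqrt{13}-5)/3$, and substitution gives $\psi(q_*)=\rho$.

**Lemma 4.** For all $\nu\ge1$ and $\xi\in[0,1]$,
$$\rho\Big\{\nu\varphi(\xi)+\big[(1-\sqrt\nu\,\xi)^+\big]^2\Big\}\le1-\xi+\frac{1-\rho}2\,\nu(\nu-1)\,\xi. \tag{12}$$

*Proof.* First omit the squared term. By continuity, we may assume $0<\xi<1$. Define $q\in[0,1)$ by $\nu-1=2(1-\xi)q/(1-q)$. After multiplication by $(1-q)/(\nu\varphi(\xi))$, the inequality becomes
$$\rho\le q+\frac{(1-q)^2}{\xi(1+q-2q\xi)}.$$
If $q\le1/3$, the denominator increases on $[0,1]$ and is at most $1-q$, so the right side is at least $1$. If $q>1/3$, the denominator is at most $(1+q)^2/(8q)$, so the right side is at least $\psi(q)\ge\rho$. This proves (12) for $\xi\ge1/\sqrt\nu$.

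On $[0,1/\sqrt\nu]$, the expression in braces equals $1+(\nu-2\sqrt\nu)\xi$. Both sides of (12) are then affine in $\xi$, and (12) holds at both endpoints. ∎

**Theorem 2.**

(a) Every regular equilibrium satisfies $V\ge\rho V^*$.

(b) For every $\varepsilon>0$, there is a two-user network in which every equilibrium, regular or not, satisfies $V\le(\rho+\varepsilon)V^*$.

*Proof of (a).* The equilibrium is elastic, so (5) holds for all users. Served users have $\mu_j>1$ by Theorem 1, and unserved users have $\mu_j\le1$ by (5). Label the users so that $\mu=\mu_1$ is the largest of these numbers. Then User 1 is served.

By (2), $v_j(p)\le\mu\lambda p+U_j(\mu\lambda)$ for all $p\ge0$. Since $\sum_jm_j=\lambda P$, it follows that
$$V^*\le\sum_jT_j,\qquad\text{where }\ T_j=\mu m_j+U_j(\mu\lambda).$$
An unserved user has $T_j=0$. Since $v_1'(P_1)=\mu\lambda$, we have $T_1=v_1(P_1)\ge\mu m_1$.

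For a served user $j\ne1$, put $\xi=1-v_j(P_j)/a_j$ and $\nu=\mu/\mu_j\in[1,\mu]$. By (1) and (2), $T_j/a_j$ is the expression in braces in (12). Also $\varphi(\xi)=\mu_j\varphi(x_j)>\varphi(x_j)$ and $x_j>1/2$, so $\xi<x_j$. Lemma 4 gives
$$\rho T_j\le v_j(P_j)+\frac{1-\rho}2\,\mu(\mu-1)\,a_jx_j .$$
Summing over these users and applying (5) to User 1, we get
$$\rho\sum_{j\ne1}T_j\le\sum_{j\ne1}v_j(P_j)+(1-\rho)\mu m_1\le\sum_{j\ne1}v_j(P_j)+(1-\rho)v_1(P_1).$$
Adding $\rho T_1=\rho v_1(P_1)$ gives $\rho V^*\le V$.

*Proof of (b).* Let $q=q_*$ and $\xi=(1+q)/(4q)\approx0.589$. Take $P=1$, $a_1=n$, and
$$a_2=\frac{1-q}{\varphi(\xi)}\approx1.086,\qquad b_2=\frac1{\xi^2}\approx2.881,\qquad b_1=1+\frac{2q}{a_2\xi}=\frac{1+q}{2(1-q)}\approx3.303.$$
Then $v_2'(1-q)=1$ and $v_2(1-q)=(1-q)/\xi$. The function $H(p)=b_1p+v_2(1-p)$ is increasing, and $H(q)=b_1\psi(q)=\rho b_1$. Every outcome has $V\le H(P_1)$, and $V^*\to b_1$ as $n\to\infty$. It therefore suffices to rule out a sequence of equilibria with $n\to\infty$ and $P_1\to\bar q>q$. Suppose that one exists.

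*Step 1: the relay sells out.* A user can secure zero utility by reporting less than $\Lambda_i(0)$. So the equilibrium revenue is at most $V\le b_1$. If $x_1\le1/2$, the feasible price $r_1/4$ would earn at least $n/4$. Hence, for large $n$, we have $1/2<x_1<1$, and $n\varphi(x_1)\le b_1$ gives $x_1\to1$. Then
$$nx_1(1-2x_1)+a_2/8<0. \tag{13}$$
Since $x(1-2x)\le1/8$, Lemma 1(a) shows that the relay sells out. In particular $\lambda\le b_1$.

*Step 2: User 2 has $\mu_2\le1+2m_2/(nx_1)=1+o(1)$.* If $x_2>1/2$, the profile is elastic and this is (5). If $x_2<1/2$, the mirror report gives an elastic profile with the same outcome. It is thus also a best response, and (5) applies to it. If $x_2=1/2$, then (1) gives $\mu_2\le1$.

Pass to a subsequence on which $\lambda\to\bar\lambda$. We obtain
$$\bar\lambda\ge v_2'(1-\bar q)\ge1. \tag{14}$$

*Step 3: User 1 satisfies (6).* Fix a large $n$, and consider reports of User 1 near $r_1$. By (13), the revenue decreases from the clearing price up to that report. Beyond it, the revenue is at most $a_2/4$, which by (14) is less than the clearing revenue. So the relay still sells out, and Lemma 2(b) applies. It gives $x_2\le1$ and
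$$b_1\ge v_1'(P_1)\ge\lambda+\frac{2\lambda^2P_1}{a_2x_2}. \tag{15}$$

Pass to a further subsequence on which $x_2\to\bar x\le1$. By (14), $1-\bar q\ge D_2(\bar\lambda;b_2)$, that is, $\varphi(\bar x)\ge\varphi(\xi\sqrt{\bar\lambda})$. Since $\xi\sqrt{\bar\lambda}>1/2$, this implies $\bar x\le\xi\sqrt{\bar\lambda}$. Taking limits in (15) gives
$$b_1\ge\bar\lambda+\frac{2\bar\lambda^{3/2}\bar q}{a_2\xi}\ge1+\frac{2\bar q}{a_2\xi}>b_1,$$
a contradiction. ∎

The proof shows why the constant exceeds $3/4$. A large user gives up much power only when its rivals report demands of low elasticity. By (11), such rivals have strongly curved SNR gains, so the power they take is worth considerably more than its price.

## V. Discussion

In this section, we compare individual outcomes with those under honest feedback, examine the two regularity conditions, and state the limits of the model.

**Proposition 3.** In every regular equilibrium:

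(a) The price and the relay's revenue are strictly lower than under honest feedback, and the revenue is at most $\big(\sum_ia_i/\sqrt{b_i}\big)^2/P$.

(b) Every user's utility is at least its utility under honest feedback.

(c) Every user receives $P_i\ge P_i^0/2$.

*Proof.* Let $\lambda_h\ge\lambda_0$ be the honest price. By (3) and (11), $D_j(\lambda';r_j)\le D_j(\lambda';b_j)$ for all $j$ and all $\lambda'\ge\lambda$. The inequality is strict for served users at $\lambda'=\lambda$. Hence $\lambda<\lambda_0$ and $\Lambda_i(P_i^0)\le\lambda_0$.

The honest revenue is at least $\lambda_0P>\lambda P$. Also $P\le\sum_ia_i/\sqrt{\lambda_0b_i}$, which gives the stated bound. This proves (a).

By Lemma 2, the utility of User $i$ is at least $G_i(P_i^0)\ge U_i(\lambda_0)\ge U_i(\lambda_h)$. This proves (b).

For (c), suppose that $P_i<P_i^0$, and let $\kappa>0$ be the right derivative of $\Lambda_i$ at $P_i$. Convexity and (5) give
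$$\lambda+\kappa(P_i^0-P_i)\le\Lambda_i(P_i^0)\le\lambda_0<v_i'(P_i)\le\lambda+\kappa P_i .$$
Thus $P_i^0<2P_i$. ∎

With honest feedback, a larger power budget never reduces the relay's revenue. In regular equilibria, the revenue instead tends to zero as the budget grows.

The next two examples show that neither regularity condition can be removed from Theorem 2(a).

**Example 1 (a served user overstates).** Let $P=1$, $a_1=n$, $a_2=25/8$ and $r_2=25$. Let $r_1=1/x_1^2$, where $x_1>1/2$ and $n\varphi(x_1)=1/2$. The clearing price is $1$, with $x_2=1/5$ and $P_1=P_2=1/2$. For large $n$ it is the unique optimal price, since (13) holds and $a_2/4<1$.

Put $\mu_1=13/5$ and $\mu_2=1+1/(nx_1)$. Choose $\xi_i>1/2$ with $a_i\varphi(\xi_i)=\mu_i/2$, and set $b_i=\mu_i/\xi_i^2$. Then $v_i'(1/2)=\mu_i$, and (5) and (6) hold with equality. By Lemma 2(a), the profile is an equilibrium.

As $n\to\infty$, we have $b_1\to13/5$ and $b_2\to25/16<r_2$. The efficiency tends to $(13/10+5/8)/(13/5)=77/104<3/4$.

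**Example 2 (the relay is indifferent).** Let ties be broken toward the lowest price. Take
$$a_1=3,\quad b_1=10^4,\quad r_1=100,\qquad a_2=2,\quad b_2=r_2=25/9.$$
For $j\ge3$, take $a_j=2$, $b_j=\eta$ and $r_j=1/(4P)$, where $\eta$ is small and $P\ge2/\eta$. Nobody overstates. The optimal prices are $1$ and $25$, and each earns $3/4$. At price $1$, User 1 pays $0.27$ and has utility above $2.7$. We check that this profile is an equilibrium.

After any unilateral deviation, the revenue is at least $1/2$, and it is at least $3/4$ if User 1 keeps its report. The price is thus at least $1/(2P)$, so non-deviating users $j\ge3$ remain unserved. The revenue is then at most $7/4$, so a sell-out price is below $\eta$.

At prices up to $\eta$, a non-deviating User 1 or 2 pays $O(\sqrt\eta)$. A user $j\ge2$ pays at most $1/2$, so it cannot induce such a price. Users $j\ge3$ therefore cannot gain.

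User 2 already obtains $U_2(1)$, so it could gain only at a price below $1$. This would be a stationary point serving Users 1 and 2. For a report $1/y^2$, the square root of that price and the revenue are
$$t=\frac{0.3+2y}{0.06+4y^2},\qquad R=\frac{(0.3+2y)^2}{0.12+8y^2}.$$
But $R\ge3/4$ forces $y\le0.6$, and then $t\ge1$.

Now let User 1 report $1/y^2$. It does not gain by being unserved. If the relay sells out or leaves User 2 unserved, User 1 pays at least $1/2-O(\sqrt\eta)$ and again does not gain. Otherwise
$$t=\frac{y+0.4}{2y^2+0.48},\qquad R=\frac{3(y+0.4)^2}{4(y^2+0.24)}.$$

- If $y<0.1$, then $R<3/4$. This outcome cannot occur, since the price $1/(4y^2)$ earns $3/4$.
- If $0.1\le y\le0.4$, then $t\ge1$ and $0.1\le ty\le2/3$. The user pays some $m\ge0.27$ for at most $m$ units of power. It does not gain, because $v_1'(0.27)<1$.
- If $y>0.4$, then $0.4\le ty\le2/3$. The user pays at least $2/3$ and does not gain.

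In this equilibrium $V<3.8$, while $V^*\to2N+1$ as $P\to\infty$.

Finally, our analysis has three limits. It covers pure equilibria of the complete-information game and does not show that a learning process reaches a regular one. It assumes that the relay applies (4) to the reports as received. Its welfare measure is the total SNR gain that follows from the utilities of [1], so the constant $\rho$ is not a bound on the sum-rate.

## VI. Numerical Results

The values in this section are computed directly from the equilibrium conditions.

### A. Symmetric Network

Take three users with $Q_i=10$ and $|f_i|=|g_i|=1$, so that $a_i=10$ and $b_i=10/11$. In the symmetric regular equilibrium, put $\sigma=1-x_i$. Conditions (1), (5) and (6) reduce to
$$\sigma(1-\sigma^2)=\varphi\Big(\frac{P}{P+33}\Big),\qquad0<\sigma<\frac12 .$$

| $P$ | Honest: power sold | Honest: $V$ | Honest: revenue | Strategic: $V$ | Strategic: revenue | $r_i/b_i$ |
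|---|---|---|---|---|---|---|
| $10$ | 10 | 6.98 | 5.35 | 6.98 | 4.52 | 0.75 |
| $10^2$ | 33 | 15.00 | 7.50 | 22.56 | 4.69 | 0.079 |
| $10^3$ | 33 | 15.00 | 7.50 | 29.04 | 0.90 | $1.1\times10^{-3}$ |
| $10^4$ | 33 | 15.00 | 7.50 | 29.90 | 0.098 | $1.1\times10^{-5}$ |

With honest feedback, the relay never sells more than 33 units. In the symmetric equilibrium it sells everything, and the SNR gain is optimal. At high relay power, this nearly doubles the honest gain.

### B. Asymmetric Network

Take $a_1=a_2=100$, $P=25$, $\lambda=1$ and $(x_1,x_2)=(0.9,0.8)$. Conditions (5) and (6) hold for true qualities $b_1\approx77$ and $b_2\approx2.9$. The equilibrium reports are $r_1\approx1.23$ and $r_2\approx1.56$, so the user with the far better channel reports the worse one. A strong user needs little power to approach its SNR ceiling, and it obtains that power cheaply by posing as a user that is about to leave the market.

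## VII. Conclusion

We analyzed the relay pricing scheme of Cao, Zhao and Jing when at least two users choose their channel feedback selfishly. Regular equilibria always exist, and they are exactly the equilibria whose reports all lie below four times the clearing price. In each of them, the relay sells all of its power and no user loses relative to honest feedback. Their exact worst-case efficiency in total SNR gain is $13\sqrt{13}-46$, compared with $1/(2N)$ under honest feedback. Equilibria with overstated channels or tied prices can be less efficient.

## References

[1] Q. Cao, H. V. Zhao, and Y. Jing, "Power allocation and pricing in multi-user relay networks using Stackelberg and bargaining games," arXiv:1201.3056, 2012.

[2] B. Wang, Z. Han, and K. J. R. Liu, "Distributed relay selection and power control for multiuser cooperative communication networks using Stackelberg game," *IEEE Trans. Mobile Comput.*, vol. 8, 2009.

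[3] S. Ren and M. van der Schaar, "Pricing and distributed power control in wireless relay networks," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[4] J. Huang, Z. Han, M. Chiang, and H. V. Poor, "Auction-based resource allocation for cooperative communications," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 7, 2008.

[5] V. Kavitha, E. Altman, R. El-Azouzi, and R. Sundaresan, "Opportunistic scheduling in cellular systems in the presence of noncooperative mobiles," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[6] F. Mériaux, S. Valentin, S. Lasaulce, and M. Kieffer, "An energy-efficient power allocation game with selfish channel state reporting in cellular networks," arXiv:1209.4218, 2012.

[7] P. Tang and Y. Zeng, "The price of prior dependence in auctions," in *Proc. ACM Conf. Economics and Computation*, 2018.

[8] Q. Dawkins, M. Han, and H. Xu, "The limits of optimal pricing in the dark," arXiv:2110.01707, 2021.

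[9] N. Nisan, "Serial monopoly on blockchains," arXiv:2311.12731, 2023.

[10] Y. Lengwiler, "The multiple unit auction with variable supply," *Economic Theory*, vol. 14, 1999.

[11] K. Back and J. F. Zender, "Auctions of divisible goods with endogenous supply," *Economics Letters*, vol. 73, 2001.

[12] R. Johari and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game," *Math. Oper. Res.*, vol. 29, no. 3, 2004.

[13] I. Caragiannis, D. Fotakis, and S. Skoulakis, "A unified framework for uniform-price resource allocation mechanisms," arXiv:2606.06151, 2026.

[14] P. D. Klemperer and M. A. Meyer, "Supply function equilibria in oligopoly under uncertainty," *Econometrica*, vol. 57, 1989.
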